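# Optimal linear programming relaxations of the matching polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mathieu and Sinclair showed that $k$ rounds of the Sherali-Adams hierarchy for maximum matching have integrality gap $1+1/k+o(1/k)$. We prove a result of the same precision for arbitrary linear programs. For fixed $k$ and all sufficiently large $n$, the best integrality gap of a relaxation of the matching polytope of $K_n$ with at most $n^k$ inequalities is $1+\gamma/k+o(1/k)$, where $\gamma=0.44008\ldots$ is an explicit constant and the error term refers to $k\to\infty$. Previously only the order $\Theta(1/k)$ of the excess was known. The proof reduces all relaxations, up to an additive constant in the exponent $k$, to a finite linear program on odd cliques, and then locates a phase transition in the value of that program.

## 1 Introduction

**Background.** Maximum matching is solvable in polynomial time, yet every exact linear programming formulation of the matching polytope has exponential size [14]. A relaxation of polynomial size can therefore only approximate the polytope, and one would like to know how fast the error decreases as the degree of the polynomial grows.

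Mathieu and Sinclair [11] answered this question for the hierarchy of Sherali and Adams [15]: its gap after $k$ rounds is $\alpha_k=1+1/k+o(1/k)$. On $K_n$, round $k$ has $\Theta(n^{2k+2})$ inequalities, so a budget of $n^k$ inequalities buys a gap of about $1+2/k$. Spending the same budget on the small odd-set inequalities of Edmonds [4] gives about $1+1/k$, which is the best previous upper bound known to us. In the other direction, a theorem of Sinha [16] implies that every relaxation of this size has gap $1+\Omega(1/k)$, with an unspecified constant.

**Results.** We determine the optimal constant. Let $\beta(n,k)$ be the infimum of the integrality gaps of all relaxations of the matching polytope of $K_n$ that use at most $n^k$ inequalities. Auxiliary variables are allowed, and no symmetry is assumed. As usual for extended formulations, the input graph enters only through the objective function. Section 2 gives the formal definitions and specifies the constant $\gamma=0.44008\ldots$ by an equation in one variable.

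**Theorem 1.1** *For every $\delta>0$ there is a $k_0$ such that, for each integer $k\ge k_0$ and all $n\ge n_0(k,\delta)$,*
$$1+\frac{\gamma-\delta}{k}\ \le\ \beta(n,k)\ \le\ 1+\frac{\gamma+\delta}{k}.$$
*The upper bound holds for all nonnegative edge weights, and the lower bound holds already for unweighted graphs.*

Equivalently, the smallest relaxation with gap at most $1+\varepsilon$ has size $n^{(\gamma+o(1))/\varepsilon}$, where first $n\to\infty$ and then $\varepsilon\to0$. In particular, neither Sherali-Adams nor the truncated odd-set description is asymptotically optimal.

The theorem rests on a linear program that does not depend on $n$. It is defined in Section 2.2 for an odd clique $K_N$ and an integer level $c\ge1$, and its value $\mathrm{LP}_c(N)$ lies between $(N-1)/2$ and $N/2$. Put
$$G_c=\sup_{d\ge1}\ \mathrm{LP}_c(2d+1)/d .$$
This quantity governs all relaxations, up to an additive constant in the exponent.

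**Theorem 1.2** *For every fixed integer $c\ge1$,*

(i) $\liminf_{n\to\infty}\beta(n,c)\ge G_c$;

(ii) $\limsup_{n\to\infty}\beta(n,c+9)\le G_c$.

The constant $\gamma$ marks a phase transition in the finite program.

**Theorem 1.3** *Fix $\delta>0$, and let $N=2d+1$ tend to infinity.*

(i) *If $1\le c\le(\gamma-\delta)N$, then $\mathrm{LP}_c(N)\ge d+\frac12-e^{-\Omega(N)}$.*

(ii) *If $c\ge(\gamma+\delta)N$, then $\mathrm{LP}_c(N)\le d+\frac14+o(1)$.*

(iii) *For every $d\ge 1$, if $c\ge d+1$ then $\mathrm{LP}_c(N)=d$.*

Informally, a relaxation can obtain two kinds of information about a matching inside a small vertex set. Learning the partner of one vertex multiplies its size by $n$. Learning all the edges among $s$ vertices multiplies it by only $n^{s/2}$, because a matching is sparse enough to survive hashing into about $\sqrt n$ blocks. The main step in the lower bound is a lemma on supermodular functions, which shows that no other use of the budget does better.

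As a separate and much easier observation, we also obtain the second term in the theorem of Mathieu and Sinclair from their recurrence. The proof is in the Appendix.

**Proposition 1.4** *As $k\to\infty$, $\ \alpha_k=1+1/k-(1+o(1))\sqrt{\ln k}\,/k^{3/2}$.*

**Related work.** Yannakakis [18] proved an exponential lower bound for symmetric formulations of matching, and Rothvoss [14] removed the symmetry assumption. Braun and Pokutta [2] treated gaps $1+O(1/n)$. The closest result to ours is that of Sinha [16]: gap $1+\varepsilon$ requires $\binom{n}{\alpha/\varepsilon}$ inequalities, for an absolute constant $\alpha>0$. His theorem covers the whole range $2/n\le\varepsilon\le1$. Ours concerns fixed $\varepsilon$ only, and there it identifies the leading constant. Upper bounds for exact formulations appear in [5, 17], and a recent preprint [12] gives an exponential lower bound for semidefinite lifts.

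Approximating the terms of a nonnegative factorization by local functions is the strategy of Chan, Lee, Raghavendra and Steurer [3], Göös *et al.* [6], and Kothari, Meka and Raghavendra [9]. Those theorems lose a constant factor in the exponent, which we cannot afford. Our partition of a set into nearly uniform pieces is a simple case of an idea of Alon *et al.* [1]. Hashing was used to build small asymmetric formulations by Kaibel, Pashkovich and Theis [7]. Restricting to odd cliques, symmetrizing and looking for a phase transition all follow [11]. The functional $L_0$ of Section 4 imitates a perfect matching of an odd clique and is well known; see [11, Corollary 3.10] and [13].

## 2 Preliminaries

### 2.1 Relaxations

Let $P_n$ be the convex hull of the incidence vectors of the matchings of $K_n$. For a vertex set $U$, write $E(U)$ for the set of edges inside $U$ and $x(E(U))=\sum_{e\in E(U)}x_e$. By Edmonds' theorem [4], $P_n$ is defined by $x\ge0$, the degree constraints $\sum_{e\ni v}x_e\le1$, and the inequalities $x(E(U))\le(|U|-1)/2$ for odd $|U|$.

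A *relaxation of size $s$* is a set $Q\supseteq P_n$ that is a linear image of a polyhedron defined by $s$ inequalities and any number of equations. Its *integrality gap* is the supremum of $\max_{Q}w\cdot x\,/\max_{P_n}w\cdot x$ over all nonzero $w\ge0$.

Suppose that $x(E(U))\le\ell$ holds on $Q$ for all $N$-element sets $U$. By Farkas' lemma, each of these inequalities is a nonnegative combination of the $s$ defining inequalities and $1\ge 0$, modulo the equations. Evaluating at a fixed preimage of each matching $M$ gives the factorization of Yannakakis [18]:
$$\ell-|M\cap E(U)|=\sum_{i=0}^{s}\rho_i(U)\,\chi_i(M),\qquad \rho_i,\chi_i\ge0. \tag{1}$$

### 2.2 Patterns

Let $N=2d+1\ge3$, and let $\mathcal M_N$ be the set of all matchings $F$ of $K_N$. We write $V(F)$ for the set of vertices covered by $F$.

**Definition 1** *A* pattern *is a triple $(I,J,B)$, where $I$ is a matching and the vertex sets $V(I),J,B$ are pairwise disjoint. A matching $F$ belongs to the pattern if it contains $I$, covers no vertex of $J$, and has no edge inside $B$. The* cost *of the pattern is $|I|+|J|+|B|/2$.*

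We identify a pattern with the set of its matchings, and also with the indicator function of that set.

**Definition 2** *A linear functional $L$ on the real functions on $\mathcal M_N$ is* feasible at level $c$ *if $L(1)=1$ and $L(\phi)\ge0$ for every pattern $\phi$ of cost at most $c$. The maximum of $L(|F|)$ over these functionals is denoted $\mathrm{LP}_c(N)$.*

The value is non-increasing in $c$. Let $s_v$ be the indicator that $v$ is uncovered. This is a pattern of cost 1, and
$$N-2|F|=\sum_v s_v. \tag{2}$$
Hence $d\le \mathrm{LP}_c(N)\le d+\frac12$ for $c\ge1$.

### 2.3 The constant $\gamma$

Let $H(u,v)=u\ln u-v\ln v-(u-v)\ln(u-v)$, so that $\binom{uK}{vK}=e^{K(H(u,v)+o(1))}$ as $K\to\infty$. For a parameter $a\in[1.523,\,1.524]$, put
$$\bar c=1+a,\qquad \bar r=2-2/a,\qquad \bar N=2\bar c+\bar r,$$
$$\Psi(a)=H(\bar c,1)-H(1,\bar r/2)-H(\bar N/2,\bar c).$$
We have $\Psi(1.523)\approx0.0003$ and $\Psi(1.524)\approx-0.0005$. Throughout the interval,
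$$\Psi'(a)=2\ln\bar c+2a^{-2}\ln(\bar r/2)-(1-a^{-2})\ln a-(1+a^{-2})\ln(\bar N/2)<-0.8 .$$
So $\Psi$ has a unique zero there, namely $a_*\approx1.52339$. The ratio $\bar c/\bar N=a(a+1)/(2a^2+4a-2)$ is strictly decreasing on the interval, and we define
$$\gamma=\frac{a_*(a_*+1)}{2a_*^2+4a_*-2}=0.44008\ldots$$

## 3 Reduction to a finite linear program

This section proves Theorem 1.2. Throughout it, $N$ and $c$ are fixed and $n\to\infty$. Implied constants may depend on $N$ and $c$.

### 3.1 From relaxations to patterns

A set function $g$ is *supermodular* if $g(S\cup T)+g(S\cap T)\ge g(S)+g(T)$ for all $S,T$. We call $F^*\subseteq F$ *optimal in $F$* if it maximizes $g(V(F'))$ over all $F'\subseteq F$. The next lemma accounts for the costs in Definition 1.

**Lemma 3.1** *Let $g$ be a supermodular function on the subsets of a finite set $V$, with $g(\emptyset)=0$. Let $\lambda>0$ and*
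$$\Phi(\lambda)=\max_{S\subseteq V}\ \big(|S|/2+\lambda g(S)\big).$$
*The matchings on $V$ can be partitioned into patterns of cost at most $\Phi(\lambda)$ such that, for each pattern $(I,J,B)$, some fixed $I^*\subseteq I$ is optimal in every matching of that pattern.*

**Proof:** We use induction on $|V|$. The case $V=\emptyset$ is trivial.

The function $\Phi$ is convex, piecewise linear and nonnegative, so it attains its minimum on $[\lambda,\infty)$. Replacing $\lambda$ by a minimizer only strengthens the claim. The right derivative of $\Phi$ at $\lambda$ is then nonnegative, so some set $W$ attaining $\Phi=\Phi(\lambda)$ has $g(W)\ge0$. In particular, $|W|/2\le\Phi$. Define
$$h(X)=\max_{S\subseteq X}\big(|S|/2+\lambda g(S)\big).$$
Taking the union and the intersection of two maximizing sets shows that $h$ is supermodular. Also $h(V)=\Phi$.

*Case 1: some vertex $v$ has $h(V-v)\le\Phi-1$.* We split the matchings according to the partner of $v$. For those that leave $v$ uncovered, apply induction to the restriction of $g$ to $V-v$, and add $v$ to $J$.

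For those that contain a given edge $e\ni v$, apply induction on $V\setminus e$ to
$$g'(S)=\max\{g(S),\,g(S\cup e)\}-\max\{0,\,g(e)\}.$$
This function vanishes at $\emptyset$ and is supermodular, again by taking unions and intersections. Moreover,
$$|S|/2+\lambda g'(S)\le\max\{h(V-v),\ \Phi-1\}=\Phi-1 .$$
Add $e$ to $I$, and add it to $I^*$ if this increases $g(V(I^*))$. In every branch the cost is at most $\Phi$.

*Case 2: $h(V)-h(V-v)<1$ for all $v$.* By supermodularity, $h(X)-h(X-v)<1$ whenever $v\in X$. Partition the matchings $F$ according to $I=F\cap E(W)$. The parts are the patterns $(I,\emptyset,W\setminus V(I))$, each of cost $|W|/2\le\Phi$. It suffices to show that every $F$ has an optimal submatching inside $W$, since we may then take $I^*$ to be optimal in $I$.

Among the unions of edges of $F$, let $X$ maximize $h(X)-|X|/2$. If $u\in X$ has partner $v$, then
$$h(X)-h(X-u-v)\ \ge\ 1\ >\ h(X-u)-h(X-u-v).$$
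Thus $h(X)>h(X-u)$ for every $u\in X$. By supermodularity $h(V)>h(V-u)$, which forces $u\in W$. So $X\subseteq W$.

The same strict inequalities show that the maximum defining $h(X)$ is attained at $S=X$. Hence, for any union $X'$ of edges of $F$,
$$\lambda g(X)=h(X)-|X|/2\ \ge\ h(X')-|X'|/2\ \ge\ \lambda g(X').$$
The edges of $F$ inside $X$ therefore form an optimal submatching. $\square$

Let $m=\lfloor n/N\rfloor$. Choose disjoint $m$-element vertex sets $V_1,\dots,V_N$ in $K_n$, and put $\Omega=V_1\times\dots\times V_N$. A set $Y\subseteq\Omega$ is *$\kappa$-uniform* if, for each $S\subseteq[N]$, the nonempty fibers of the projection $u\mapsto u_S$ on $Y$ have sizes within a factor $\kappa$ of one another.

**Lemma 3.2** *There is $\kappa=(\log m)^{O(1)}$ such that every nonempty $X\subseteq\Omega$ has a $\kappa$-uniform subset of size at least $|X|/\kappa$.*

**Proof:** This is deferred to the Appendix. $\square$

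We also use the concentration inequality of Kim and Vu.

**Theorem 3.3** [8] *Let $Z$ be a multilinear polynomial of degree $t$, with nonnegative coefficients, in $\nu$ independent 0-1 random variables. Let $E'$ be the largest expectation of a partial derivative of $Z$ of order at least one, and let $E=\max\{E',\mathbb EZ\}$. For $\theta>1$,*
$$\Pr\big[\,|Z-\mathbb EZ|>8^t\sqrt{t!\,EE'}\ \theta^t\,\big]=O(e^{-\theta}\nu^{t-1}).$$

Set $\zeta=1/(8c+8)$ and $p=m^{-1-\zeta}$. Let $\Gamma$ be the random graph on $\bigcup_iV_i$ in which each edge appears independently with probability $p$. For $u\in\Omega$ and $F\in\mathcal M_N$, write $u(F)=\{u_iu_j:ij\in F\}$. Any function $A(u,\Gamma)$ gives a function on $\mathcal M_N$ by planting:
$$\widehat A(F)=\mathbb E\,A\big(u,\ \Gamma\cup u(F)\big),$$
where $u$ is uniform in $\Omega$ and independent of $\Gamma$.

**Lemma 3.4** *Fix a functional $L$ that is feasible at level $c$. Let $Y\subseteq \Omega$ be $\kappa$-uniform with $|Y|\ge m^{N-c-1/4}$, and let $A(u,\Gamma)=\mathbf 1_Y(u)\chi(\Gamma)$ with $0\le\chi\le N$. Then, uniformly in $Y$ and $\chi$,*
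$$L(\widehat A)\ \ge\ -O(m^{-\zeta/3})\sum_F\widehat A(F)-m^{-\omega(1)}.$$

**Proof:** The graph $\Gamma\cup u(F)$ is distributed as $\Gamma$ conditioned on containing $u(F)$. Hence
$$\widehat A(F)=\mathbb E\big[\chi(\Gamma)Z_F(\Gamma)\big],\qquad Z_F(\Gamma)=m^{-N}p^{-|F|}\,\big|\{u\in Y:u(F)\subseteq\Gamma\}\big| .$$

From now on let $u$ be uniform in $Y$. Let $\mathrm{Ent}(S)$ be the Shannon entropy of $u_S$ in base $m$, and put
$$g(S)=\frac{|S|-\mathrm{Ent}(S)}{1-2\zeta}-\frac{|S|}2 .$$
Entropy is submodular, so $g$ is supermodular. Since $|S|-\mathrm{Ent}(S)$ is non-decreasing in $S$,
$$\Phi(1)\le\frac{c+1/4}{1-2\zeta}<c+\frac12 .$$
Costs are multiples of $\frac12$. Lemma 3.1 therefore partitions $\mathcal M_N$ into patterns of cost at most $c$, and assigns to each $F$ an optimal $F^*$ that depends only on the pattern containing $F$. The function $F\mapsto\widehat A(F^*)$ is a nonnegative combination of these patterns, so $L$ is nonnegative on it. It remains to prove that
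$$|\widehat A(F)-\widehat A(F^*)|\le m^{-\zeta/3}\widehat A(F^*)+m^{-\omega(1)}. \tag{3}$$

We may assume $F\ne F^*$. For $F'\subseteq F\setminus F^*$, optimality gives
$$\mathrm{Ent}(V(F^*\cup F'))-\mathrm{Ent}(V(F^*))\ge(1+2\zeta)|F'| .$$
By uniformity, each value taken by $u_S$ has probability within a factor $\kappa$ of $m^{-\mathrm{Ent}(S)}$. So, conditioned on any value $\sigma$ of $u_{V(F^*)}$, each value of $u_{V(F')}$ has probability at most $\kappa^2(pm^{-\zeta})^{|F'|}$.

Consider the following multilinear polynomial in the edge indicators of $\Gamma$:
$$Z^\sigma(\Gamma)=p^{-|F\setminus F^*|}\ \Pr_u\big[u(F\setminus F^*)\subseteq\Gamma\ \big|\ u_{V(F^*)}=\sigma\big].$$
Its mean is 1. A set of edges occurring together in one of its monomials determines both a set $F'$ and the value of $u_{V(F')}$. Hence every partial derivative of positive order has expectation at most $\kappa^2m^{-\zeta}$.

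Apply Theorem 3.3 with $\theta=\ln^2m$, and take a union bound over the at most $m^N$ values of $\sigma$. With probability $1-m^{-\omega(1)}$, we have $|Z^\sigma-1|\le m^{-\zeta/3}$ for all $\sigma$. Now $Z_F$ is obtained from $Z_{F^*}$ by multiplying the contribution of each $\sigma$ by $Z^\sigma$. On this event, therefore, $|Z_F-Z_{F^*}|\le m^{-\zeta/3}Z_{F^*}$. Off this event, both quantities are at most $p^{-N}$. This proves (3). $\square$

**Proof of Theorem 1.2(i):** Fix $N=2d+1$, an optimal functional $L$ at level $c$, and a constant $\ell<\mathrm{LP}_c(N)$. Suppose that, for arbitrarily large $n$, some relaxation of size at most $n^c$ satisfies $x(E(U))\le\ell$ for all $N$-element sets $U$.

Let $M(\Gamma)$ be the matching formed by the isolated edges of $\Gamma$, and put
$$A(u,\Gamma)=\ell-|M(\Gamma)\cap E(\{u_1,\dots,u_N\})| .$$
Before planting, $\Gamma$ has an edge at some $u_i$ with probability $O(m^{-\zeta})$. Hence $\widehat A(F)=\ell-|F|+o(1)$, and
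$$L(\widehat A)=\ell-\mathrm{LP}_c(N)+o(1). \tag{4}$$

By (1), $A$ is a sum of at most $n^c+1$ nonnegative products $\rho_i(u)\chi_i(\Gamma)$. Discard those in which $\rho_i$ vanishes on $\Omega$, and rescale the others so that $\max_\Omega\rho_i=1$. Then $\chi_i\le N$. Write $\rho_i=\int_0^1\mathbf 1[\rho_i>\tau]\,d\tau$.

From each level set $\{\rho_i>\tau\}$, repeatedly remove a subset given by Lemma 3.2, until fewer than $m^{N-c-1/8}$ points remain. This produces at most $m^N$ pieces, and for large $n$ each of them satisfies the hypothesis of Lemma 3.4. The remaining points contribute $O(m^{-c-1/8})$ to each $\widehat A(F)$.

Sum over the pieces, integrate over $\tau$, and sum over $i$. Since $\sum_F\widehat A(F)=O(1)$, we obtain
$$L(\widehat A)\ge-O(m^{-\zeta/3})-O(n^cm^{-c-1/8})-m^{-\omega(1)}=-o(1).$$
This contradicts (4). So for large $n$, every relaxation of size at most $n^c$ has value greater than $\ell$ on some $N$-clique, whose maximum matching has size $d$. As $N$ and $\ell$ were arbitrary, the claim follows. $\square$

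### 3.2 From patterns to a relaxation

Choose powers of two $n_1=\Theta(\sqrt n\log n)$ and $n_2=\Theta(\log n)$. Identify the vertices of $K_n$ with elements of a binary field of order less than $2n$. A *seed* is a polynomial of degree at most 3 over this field, so there are $O(n^4)$ seeds. Truncating the values of a seed gives maps $\pi_1$ and $\pi_2$ from the vertices to $[n_1]$ and $[n_2]$. For a random seed, each map has uniform, 4-wise independent values.

We now regard $x_e$ as the function $\mathbf 1[e\in M]$ of a matching $M$ of $K_n$. For each seed and each ordered pair $u\ne v$, define two 0-1 *proxies* for $x_{uv}$.

- The *block proxy* is 1 if $M$ has an edge $u'v'$ with $\pi_1(u')=\pi_1(u)$ and $\pi_1(v')=\pi_1(v)$.
- The *proxy at $u$* is 1 if $M$ has an edge $uv'$ with $\pi_2(v')=\pi_2(v)$.

A proxy $z$ for $x_e$ satisfies $x_e\le z\le x_e+\epsilon_z$, where $\epsilon_z$ is the sum of $x_f$ over the edges $f\neq e$ that trigger $z$.

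A *view* consists of a seed, a vertex set $T$, a set $R\subseteq[n_1]$ with $|T|+|R|/2\le c$, and at most two edges. Its *outcome* on $M$ records:

- for each vertex of $T$, the value of $\pi_2$ at its partner, or that it has no partner;
- for all $i,j\in R$, whether $M$ has an edge with endpoints hashed by $\pi_1$ to $i$ and $j$;
- for each of the chosen edges, whether it is in $M$.

Let $\mathcal F$ consist of the following nonnegative functions of $M$: all $x_e$, all $1-\sum_{e\ni v}x_e$, all $x_e+\epsilon_z-z$, and the indicators of all outcomes of all views. Define
$$Q_n=\big\{(\mathcal E(x_e))_e\ :\ \mathcal E\text{ is a linear functional},\ \mathcal E(1)=1,\ \mathcal E\ge0\text{ on }\mathcal F\big\}.$$
Evaluation at a matching is such a functional, so $Q_n\supseteq P_n$. The size of $Q_n$ is $|\mathcal F|\le n^{c+8}(\log n)^{O(1)}$, which is at most $n^{c+9}$ for large $n$.

**Lemma 3.5** *For fixed odd $N\ge3$, we have $x(E(U))\le\mathrm{LP}_c(N)+o(1)$, uniformly over $x\in Q_n$ and $N$-element sets $U$.*

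**Proof:** Let $\mathcal E$ represent $x$, and let $\langle\psi\rangle$ denote the average of $\mathcal E(\psi)$ over the seeds. The point $x$ is nonnegative and satisfies the degree constraints. Hence $\langle\epsilon_z\rangle\le n/n_1^2+2/n_1$ for a block proxy, and $\langle\epsilon_z\rangle\le1/n_2$ for a proxy at a vertex. Both bounds are $o(1)$.

The functional $\mathcal E$ is nonnegative on every nonnegative function determined by one view. Suppose that one view determines $x_e$, a proxy $z$ for it, and a 0-1 function $\psi$. Then
$$0\le\mathcal E\big((z-x_e)\psi\big)\le\mathcal E(z-x_e)\le\mathcal E(\epsilon_z),\qquad\text{so}\qquad\langle z\psi\rangle=\langle x_e\psi\rangle+o(1). \tag{5}$$

Identify $U$ with $[N]$. The monomials $x_I=\prod_{e\in I}x_e$, for $I\in\mathcal M_N$, form a basis of the functions on $\mathcal M_N$. Define $L(x_I)=\langle\prod_{e\in I}z_e\rangle$ for $|I|\le c$, where $z_e$ is the block proxy, and $L(x_I)=0$ otherwise. Then $L(1)=1$, and (5) gives $L(|F|)=x(E(U))+o(1)$.

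A pattern of cost at most $c$ can be written as
$$\phi=\prod_{e\in I}x_e\ \prod_{u\in J}\prod_{v\in U-u}(1-x_{uv})\ \prod_{e\in E(B)}(1-x_e).$$
Form $\tilde\phi$ by substituting proxies at $u$ in the middle product and block proxies elsewhere. This 0-1 function is determined by the view with $T=J$ and $R=\pi_1(V(I)\cup B)$, so $\langle\tilde\phi\rangle\ge0$. Expand $\phi$ and $\tilde\phi$, and compare corresponding monomials.

Suppose a monomial contains two distinct edges that meet. Add these two edges to the view and apply (5) to each. The resulting product is zero, so the proxy monomial has value $o(1)$.

Otherwise the edges of the monomial form a matching $I'$, and the monomial has at most $|I|+|J|+|B|/2\le c$ factors. Any $c$ proxies together with one edge variable are determined by a view. So, taking the edges of $I'$ one at a time, we may use (5) to replace the proxies of $e$ by $x_e$, and then $x_e$ by $z_e$. The proxy monomial therefore has value $L(x_{I'})+o(1)$.

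It follows that $L(\phi)=\langle\tilde\phi\rangle+o(1)\ge-o(1)$. By linear programming duality, $\mathrm{LP}_c(N)-|F|$ is a nonnegative combination of patterns of cost at most $c$, with coefficients independent of $n$. Applying $L$ to this identity proves the lemma. $\square$

**Proof of Theorem 1.2(ii):** Fix $\varepsilon>0$, and let $x\in Q_n$ and $|U|=2d+1$. If $2d\ge1/\varepsilon$, the degree constraints give $x(E(U))\le(1+\varepsilon)d$. For the finitely many smaller $d$, Lemma 3.5 gives $x(E(U))\le(G_c+\varepsilon)d$ once $n$ is large. Since $G_c\ge1$, Edmonds' theorem shows that $Q_n\subseteq(G_c+\varepsilon)P_n$. $\square$

## 4 Analyzing the finite linear program

By averaging over permutations of the vertices, we may restrict attention to symmetric functionals $L$. Write $y(t,j,s)$ for the value of $L$ on a pattern with $|I|=t$, $|J|=j$ and $|B|=s$. Let $1\le c\le d$ and $r=N-2c$, so that $r$ is odd. We write $(\xi)_j$ for the falling factorial.

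Define a linear functional $\Lambda$ on the polynomials in $\xi$ of degree at most $c$ by
$$\Lambda[(\xi)_j]=2^cc!\ y(c-j,j,0)\qquad(0\le j\le c).$$

**Lemma 4.1** *Every pattern of cost at most $c$ is a sum of patterns of cost exactly $c$. For any symmetric $L$, feasible or not, and for $j+b\le c$,*
$$2^cc!\ y(c-j-b,\,j,\,2b)=2^bb!\ \Lambda\left[(\xi)_j\binom{(\xi+r)/2}{b}\right].$$

**Proof:** A vertex outside $V(I)\cup J\cup B$ is either matched into $B$ or not. A vertex of $B$ is either uncovered or matched outside $V(I)\cup J\cup B$. These two case distinctions give
$$y(t,j,s)=y(t,j,s+1)+s\,y(t+1,j,s-1),$$
$$y(t,j,s)=y(t,j+1,s-1)+(N-2t-j-s)\,y(t+1,j,s-1)\qquad(s\ge1).$$
The first splitting raises the cost by $\frac12$ and is available whenever the cost is below $c$. This proves the first assertion.

Put $Y(j,b)=y(c-j-b,j,2b)$. Equating the two right-hand sides with $s=2b-1$ and $t=c-j-b$ yields
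$$Y(j,b)=Y(j+1,b-1)+(r+j-2b+2)\,Y(j,b-1).$$
The formula follows by induction on $b$, since $(\xi)_j(\xi+r-2b+2)=(\xi)_{j+1}+(r+j-2b+2)(\xi)_j$. $\square$

Assume $L(1)=1$. Fix a set $W$ of $2c$ vertices, and let $q_b$ be the value of $L$ on the event that $F$ has exactly $c-b$ edges inside $W$. This event is a disjoint union of $(2c)!/\big((2b)!\,2^{c-b}(c-b)!\big)$ patterns. Lemma 4.1 gives
$$q_b=\binom{c-1/2}{c-b}\ \Lambda\left[\binom{(\xi+r)/2}{b}\right],\qquad\sum_{b=0}^cq_b=1. \tag{6}$$
By Vandermonde's identity, the sum in (6) equals $\Lambda\big[\binom{d+\xi/2}{c}\big]$. Expand $\binom{d+\xi/2}{c}=\sum_jw_j\binom\xi j$ and define
$$p_j=w_j\,\Lambda\left[\binom\xi j\right],\qquad\text{so that}\qquad\sum_{j=0}^cp_j=1. \tag{7}$$
Here $w_0=\binom dc$, and all the $w_j$ are positive by (9) in the Appendix. For feasible $L$, both $(p_j)$ and $(q_b)$ are therefore probability vectors.

**Lemma 4.2** *If $L$ is symmetric and feasible at level $c+1$, then $L(|F|)\le d+p_0/2$. If $L$ is feasible at level $d+1$, then $L(|F|)\le d$.*

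**Proof:** Repeatedly reveal the partner of the smallest vertex not yet seen. Stop on finding an uncovered vertex, or after finding $c$ edges. The possible results are patterns $\phi$ that sum to 1. Those with $c$ edges have total value $2d(2d-2)\cdots(2d-2c+2)\,y(c,0,0)=p_0$.

Each product $\phi s_v$ is zero or a pattern of cost at most $c+1$. It equals $\phi$ when $v$ is the uncovered vertex that was found. Hence $L(\sum_vs_v)\ge1-p_0$, and (2) gives the first claim.

For the second claim, continue until an uncovered vertex appears, as it must because $N$ is odd. Each nonzero $\phi s_v$ now has cost at most $d+1$, so $L(\sum_vs_v)\ge1$. $\square$

For the rest of the section, fix $a$ as in Section 2.3. Given $N$, let $K$ be a multiple of 10 nearest to $N/\bar N$, and put $c=\lfloor\bar cK\rfloor$. Then $r=\bar rK+O(1)$ and $c/N\to\bar c/\bar N$.

**Lemma 4.3** *If $a>a_*$, then $\mathrm{LP}_c(N)\ge d+\frac12-e^{-\Omega(N)}$.*

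**Proof:** Given a function on $\mathcal M_N$, average it over the matchings with $m$ edges, for $m=0,\dots,d$. Interpolate these averages by a polynomial in $m$ of degree at most $d$, and evaluate at $m=N/2$. This defines a symmetric functional $L_0$ with $L_0(1)=1$ and $L_0(|F|)=N/2$.

A pattern with $t$ edges, $j$ uncovered vertices and $B=\emptyset$ has average $2^t(m)_t(N-2m)_j/(N)_{2t+j}$. So $L_0$ has $y(c-j,j,0)=0$ for $j\ge1$, and by (7) its associated functional is $\Lambda[f]=f(0)/w_0$. By Lemma 4.1, $L_0$ vanishes on all patterns of cost $c$ with $J\ne\emptyset$. By (6),
$$q_b=\binom{c-1/2}{c-b}\binom{r/2}{b}\Big/\binom dc .$$

These numbers are positive for $b<r/2$. For $b=\tau K>r/2$, Stirling's formula gives $|q_b|=e^{K(\psi(\tau)+o(1))}$ uniformly, where
$$\psi(\tau)=H(\bar c,\tau)-H(\tau,\bar r/2)-H(\bar N/2,\bar c),\qquad\psi'(\tau)=\ln\frac{(\bar c-\tau)(\tau-\bar r/2)}{\tau^2}.$$
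The derivative is positive exactly when $\bar c\bar r/4<\tau<1$. So the maximum of $\psi$ on $[\bar r/2,\bar c]$ is attained at $\bar r/2$ or at 1. Both values are negative:
$$\psi(\bar r/2)=H(\bar c,\bar r/2)-H(\bar N/2,\bar r/2)<0,\qquad\psi(1)=\Psi(a)<0 .$$
Hence $\eta:=(d+1)\max_{b>r/2}|q_b|$ is $e^{-\Omega(N)}$.

We repair the negative values using a true distribution. Take a uniformly random maximum matching, order its edges at random, and keep a prefix whose length is uniform in $\{0,\dots,d\}$. Let $L_1$ be the resulting expectation.

A maximum matching has at least $c-(r+1)/2$ edges inside $W$, and along its prefixes this count grows in steps of at most one. So for each $b>r/2$, the event of exactly $c-b$ edges inside $W$ has probability at least $1/(d+1)$. It follows that $(1-\eta)L_0+\eta L_1$ is nonnegative on all patterns of cost $c$. By Lemma 4.1 it is feasible at level $c$, and its value is at least $(1-\eta)N/2$. $\square$

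When $a<a_*$, the numbers $q_b$ of $L_0$ are exponentially large and alternate in sign near $b=K$. To show that no feasible functional can be close to $L_0$, we test against a polynomial with the same alternation:
$$f(\xi)=\sum_{i=0}^{K}\binom Ki(-a)^i\binom{(\xi+r)/2}{K/2+i}=\sum_jf_j\binom\xi j .$$
For large $N$, its degree $3K/2$ is at most $c$, and $K>r$. The latter inequality implies that all terms of the first sum have the same sign at $\xi=0$. Keeping only the term $i=K/2$ gives
$$|f_0|\ge\exp\Big(K\big(\ln(2\sqrt a)-H(1,\bar r/2)-o(1)\big)\Big). \tag{8}$$

**Lemma 4.4** *If $a$ is sufficiently close to $a_*$ and $N$ is sufficiently large, then $|f_j|/w_j\le|f_0|/w_0$ for $0\le j\le c$.*

**Proof:** This is a contour estimate, carried out in the Appendix. $\square$

**Lemma 4.5** *If $a<a_*$ is sufficiently close to $a_*$, then $\mathrm{LP}_{c+1}(N)\le d+\frac14+o(1)$.*

**Proof:** Let $L$ be symmetric and feasible at level $c+1$. By (7) and Lemma 4.4,
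$$|\Lambda[f]|=\Big|\sum_jp_jf_j/w_j\Big|\ \ge\ (2p_0-1)\,|f_0|/w_0 .$$
On the other hand, (6) gives
$$|\Lambda[f]|\le\max_{K/2\le b\le3K/2}\ \binom K{b-K/2}a^{b-K/2}\Big/\binom{c-1/2}{c-b}.$$
At $b=\tau K$, the exponential rate of this ratio is
$$H(1,\tau-\tfrac12)+(\tau-\tfrac12)\ln a-H(\bar c,\tau).$$
Its derivative vanishes at $\tau=1$, and its second derivative is
$$\frac1\tau-\frac1{\tau-1/2}+\frac1{\bar c-\tau}-\frac1{3/2-\tau}<0 .$$
The maximum rate is therefore $\ln(2\sqrt a)-H(\bar c,1)$. Combining the two bounds with (8) and $w_0=\binom dc$, we get
$$2p_0-1\le e^{-K(\Psi(a)-o(1))}.$$
Since $\Psi(a)>0$, we have $p_0\le\frac12+o(1)$. Lemma 4.2 completes the proof. $\square$

**Proof of Theorem 1.3:** For (i), choose $a>a_*$ with $\bar c/\bar N>\gamma-\delta$ and apply Lemma 4.3. For (ii), choose $a<a_*$ close enough to $a_*$ that Lemma 4.5 applies and $\bar c/\bar N<\gamma+\delta$. In both cases, monotonicity in the level gives the full range of $c$. Part (iii) is the second claim of Lemma 4.2. $\square$

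**Proof of Theorem 1.1:** By Theorem 1.2, it suffices to show that $G_c=1+(\gamma+o(1))/c$ as $c\to\infty$. Fix a small $\delta>0$.

For the lower bound, let $N$ be the least odd integer with $N\ge c/(\gamma-\delta)$. Theorem 1.3(i) gives $G_c\ge1+(\gamma-\delta-o(1))/c$.

For the upper bound, consider the ratio $\mathrm{LP}_c(N)/d$ for an arbitrary $N=2d+1$.

- If $d<c$, the ratio is 1, by Theorem 1.3(iii).
- If $d\ge c$ and $N\le c/(\gamma+\delta)$, it is at most $1+(\frac14+o(1))/c$, by Theorem 1.3(ii).
- If $N>c/(\gamma+\delta)$, it is at most $1+1/(N-1)\le1+(\gamma+\delta+o(1))/c$.

Since $\gamma>\frac14$ and $\delta$ is arbitrary, the estimate for $G_c$ follows. Finally, the proof of Theorem 1.2(i) used only unweighted cliques, while the containment proved for Theorem 1.2(ii) covers all nonnegative weights. $\square$

## Appendix

### Deferred proofs

**Proof of Lemma 3.2:** For each $u\in X$ and each $S\subseteq[N]$, round the size of the $S$-fiber of $X$ through $u$ down to a power of two. There are at most $T=(N\log_2m+1)^{2^N}$ possible lists of rounded sizes. Some list $(D_S)$ is therefore shared by a set $X'$ of at least $|X|/T$ points. For each $S$, the set $X'$ meets at most $|X|/D_S$ fibers.

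Starting from $X'$, repeatedly delete any nonempty $S$-fiber of the current set that has fewer than $D_S/(2^{N+1}T)$ points. Each fiber is deleted at most once, so at most $|X|/(2T)$ points are lost. In the remaining set, every nonempty $S$-fiber has size between $D_S/(2^{N+1}T)$ and $2D_S$. Take $\kappa=2^{N+2}T$. $\square$

**Proof of Lemma 4.4:** We first show that $(w_j)$ is log-concave. This reduces the lemma to five numerical inequalities.

*The coefficients $w_j$.* Substitute $v=z^2-1$ in Cauchy's formula for $\binom{\alpha}{b}=[v^b](1+v)^\alpha$, and take $j$th differences at $\xi=0$. With both contours encircling $z=1$ but not $z=-1$, this gives
$$w_j=\frac1{2\pi \mathrm i}\oint\frac{2z^N(z-1)^j}{(z^2-1)^{c+1}}\,dz,\qquad f_j=\frac1{2\pi \mathrm i}\oint D(z)(z-1)^j\,dz,$$
where
$$D(z)=\frac{2z^{r+1}(z^2-\bar c)^K}{(z^2-1)^{3K/2+1}} .$$
The further substitution $z=(1+t)/(1-t)$ gives
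$$w_j=2^{j-2c}\,[t^{c-j}]\,\frac{(1+t)^N}{(1-t)^{r+j}}=2^{j-2c}\sum_{i=0}^{c-j}\binom N{c-j-i}\binom{r+j+i-1}{i}>0. \tag{9}$$

For log-concavity we use a standard induction (compare [10]). Up to a positive constant, $\binom{d+\xi/2}c$ is a product of factors $\xi+\alpha$ with $\alpha>0$. Multiplying by such a factor transforms a coefficient sequence $(u_j)$ in the basis $\binom\xi j$ into
$$u'_j=ju_{j-1}+(j+\alpha)u_j .$$
Suppose $(u_j)$ is nonnegative and log-concave, with no internal zeros. Expand $u'_{j-1}u'_{j+1}$ and use $u_{j-2}u_j\le u_{j-1}^2$, $\ u_{j-1}u_{j+1}\le u_j^2$ and $u_{j-2}u_{j+1}\le u_{j-1}u_j$. For $j\ge1$, the result is
$$u'_{j-1}u'_{j+1}\le(u'_j)^2-(u_{j-1}+u_j)^2 .$$
Hence $(w_j)$ is log-concave.

By the *rate* of a quantity we mean $K^{-1}$ times its logarithm, up to $o(1)$. All numbers below are evaluated at $a=a_*$, where $\bar c\approx2.52339$, $\bar r\approx0.68714$ and $\bar N\approx5.73392$. The inequalities are strict and the expressions are continuous in $a$, so they persist near $a_*$.

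By (8), the rate of $|f_0|/w_0$ is at least
$$\ln(2\sqrt a)-H(1,\bar r/2)-H(\bar N/2,\bar c)\ >\ -0.791. \tag{10}$$
For $j=\mu K$, the single term $i=\lfloor\iota K\rfloor$ of (9) shows that the rate of $w_j$ is at least
$$(\mu-2\bar c)\ln2+H(\bar N,\ \bar c-\mu-\iota)+H(\bar r+\mu+\iota,\ \iota).$$
We use three instances of this bound.

| $\mu$ | $\iota$ | rate of $w_{\mu K}$ exceeds |
|---|---|---|
| $1/5$ | $0.63$ | $1.149$ |
| $4/5$ | $0.53$ | $1.150$ |
| $3/2$ | $0.34$ | $0.634$ |

*The range $0\le j\le K/5$.* The rational function $D(z)(z-1)^j$ has degree $r+j-K-1\le-2$, so we may move the contour to the imaginary axis. There $D$ is real and of constant sign, because $r+1$ is even. Thus
$$|f_j|\le m_j:=\frac1{2\pi}\int_{-\infty}^\infty|D(\mathrm i\tau)|\,(1+\tau^2)^{j/2}\,d\tau,$$
with equality at $j=0$. By the Cauchy-Schwarz inequality, $(m_j)$ is log-convex, and hence so is $(m_j/w_j)$.

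Writing $p=\tau^2$, the rate of $m_{K/5}$ is the maximum over $p>0$ of
$$\tfrac{\bar r}2\ln p+\ln(p+\bar c)-\tfrac75\ln(p+1).$$
The derivative has the sign of $0.867-1.322p-0.056p^2$; here and below, polynomial coefficients are rounded. The unique maximum is at $p\approx0.638$, and its value is less than $0.306$. So the rate of $m_{K/5}/w_{K/5}$ is below $0.306-1.149=-0.843$. By (10) and log-convexity, $m_j/w_j\le|f_0|/w_0$ throughout this range.

*The range $K/5\le j\le3K/2$.* Integrate over a circle $|z-1|=s$, and put $p=|z|^2$. On this circle,
$$|z^2-1|^2=s^2(2p+2-s^2),\qquad|z^2-\bar c|^2=(p+\bar c)^2-\bar c\,(p+1-s^2)^2 .$$
So $|f_j|\le C_ss^j$, where $C_s$ does not depend on $j$. The rate of $C_s$ is the maximum, over $(1-s)^2\le p\le(1+s)^2$, of
$$\tfrac{\bar r}2\ln p+\tfrac12\ln\big((p+\bar c)^2-\bar c\,(p+1-s^2)^2\big)-\tfrac34\ln\big(s^2(2p+2-s^2)\big).$$
For each of the two radii below, the derivative has the sign of a cubic that is decreasing for $p>0$. The maximum is therefore attained at its unique positive root.

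| $s$ | cubic | root | rate of $C_s$ is below |
|---|---|---|---|
| $1$ | $4.375-1.837p-2.205p^2-3.617p^3$ | $0.770$ | $0.329$ |
| $1/2$ | $5.950-4.319p-6.692p^2-3.617p^3$ | $0.610$ | $0.874$ |

Use $s=1$ for $K/5\le j\le4K/5$, and $s=1/2$ for $4K/5\le j\le3K/2$. The sequence $C_ss^j/w_j$ is log-convex, so only the endpoints need checking. Their rates are below
$$0.329-1.149,\qquad0.329-1.150,\qquad0.874-\tfrac45\ln2-1.150,\qquad0.874-\tfrac32\ln2-0.634 .$$
All four numbers are less than $-0.799$, and hence less than the bound in (10). Finally, $f_j=0$ for $j>3K/2$. $\square$

**Proof of Proposition 1.4:** We use the following results from [11] (Proposition 2.3, Theorem 1.2, and equations (1) and (2) there). The gap is $\alpha_k=\sup_dg_{k,d}$, where $g_{k,d}\le1+1/(2d)$ is the ratio on $K_{2d+1}$. Put $b=2d-k$. If $b\le1$, then $g_{k,d}=1$. If $2\le b\le k$, then
$$g_{k,d}=\frac{2d+1}{2d+\sigma},\qquad\sigma=\frac k{1+t_{b-2}},$$
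where
$$t_0=k-b+2,\qquad t_i=\frac{t_{i-1}+1}{r_i},\qquad r_i=1-\frac{i+1}{t_0+2i}.$$
Our $t_i$ is the reciprocal of the quantity $\epsilon_i$ in [11]; this substitution makes the recurrence linear.

Since $0<r_i<1$, unrolling the recurrence gives $t_0\le t_{b-2}\prod_{i=1}^{b-2}r_i\le k$. Uniformly for $2\le b\le k^{0.6}$, the product is $(1+o(1))e^{-b^2/(2k)}$, and hence so is $\sigma$. Therefore
$$1-k(g_{k,d}-1)=\frac{b+(k+1)\sigma}{k+b+\sigma}=(1+o(1))\Big(\frac bk+e^{-b^2/(2k)}\Big).$$

At $b=\sqrt{k\ln k}+O(1)$, this is $(1+o(1))\sqrt{(\ln k)/k}$. Now fix $\eta\in(0,1)$. If $b\le(1-\eta)\sqrt{k\ln k}$, the exponential term is much larger than $\sqrt{(\ln k)/k}$. Otherwise $b/k\ge(1-\eta)\sqrt{(\ln k)/k}$. In the remaining range $b>k^{0.6}$, the bound $g_{k,d}\le1+1/(2d)$ gives $1-k(g_{k,d}-1)\ge k^{-0.4}/2$. Hence
$$1-k(\alpha_k-1)=(1+o(1))\sqrt{(\ln k)/k},$$
which is the stated formula. $\square$
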